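# The Value of Secret Actions in Private Cooperative Decision-Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the private cooperative bandit problem, $M$ agents play one $K$-armed stochastic bandit for $T$ rounds, and everything an agent sends must be $\epsilon$-differentially private with respect to each of its rounds. The messages of Dubey and Pentland perturb the reward means but report exactly which arms were pulled. We ask what this disclosure costs. We determine the minimax regret with and without it, up to logarithmic factors and an additive network delay. With secret actions, privacy adds

$$\min\Big\{\sqrt{KT},\ \Big(\frac{KT}{M\epsilon^2}\Big)^{1/4},\ \frac1\epsilon\sqrt{\frac KM}\Big\}$$

to the non-private per-agent regret $\sqrt{KT/M}$. The $T^{1/4}$ rate is attained by private group testing with one-bit reports. The matching lower bound covers all interactive protocols and follows from a new information inequality, proved by the polynomial method. Disclosure can cost the entire benefit of cooperation: for some parameters, protocols that name their arms do no better than isolated agents, while secret actions recover the non-private rate.

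**Keywords:** multi-armed bandits; cooperation; differential privacy; minimax regret

## 1 Introduction

Organizations that face the same decision problem can learn faster together. Hospitals comparing treatments, or devices tuning a common service, can divide the exploration among themselves. In the multi-armed bandit, this reduces each agent's worst-case regret from order $\sqrt{KT}$ to order $\sqrt{KT/M}$.

The observations often concern people, however. Dubey and Pentland [5] therefore placed a privacy constraint on the *messages*. An agent uses its own rewards freely, and adds noise before anything leaves it. Their message has two parts: a vector of noisy means, and the exact vector of pull counts.

The counts look like bookkeeping, since a receiver needs them to weight the means. Yet the model does not require an agent to reveal its actions, and nobody else observes them. In this paper we ask how much better the group can do if the actions remain secret. We make three contributions.

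1. We give an algorithm, Secret Group Search, in which an agent explores many arms adaptively and reports one private bit about all of them. It attains the privacy term $(KT/(M\epsilon^2))^{1/4}$ (Theorem 1).

2. We prove that the resulting four-regime rate is optimal up to logarithms. The lower bound permits arbitrary interaction, unlimited message length, and approximate privacy with polynomially small $\delta$ (Theorem 2).

3. We determine the optimal rate of protocols that disclose the arms behind their reports (Theorem 3). It can be worse by the full factor $\sqrt M$, up to logarithms.

Section 2 sets up the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 compares the rates. Related work and open questions follow. The Appendix contains the full proofs of all statements that are only sketched in the text.

## 2 Background and Preliminaries

**The Cooperative Stochastic Bandit.** There are $K\ge2$ arms. Arm $k$ has a reward distribution on $[0,1]$ with mean $\mu_k$, and $\mu_*=\max_k\mu_k$. Agent $m\in[M]$ has a table $X^m\in[0,1]^{T\times K}$ of independent rewards, with column $k$ drawn from arm $k$. In round $t$ it pulls an arm $A_{m,t}$ and sees only that entry of row $t$. We write $n_k^m(t)$ for its number of pulls of arm $k$ by round $t$. The individual and group regrets are

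$$R_m(T)=\mathbb E\sum_{t\le T}(\mu_*-\mu_{A_{m,t}}),\qquad R_{\mathcal G}(T)=\sum_m R_m(T).$$

**Communication Protocol.** The agents form a connected graph $\mathcal G$ of diameter $D$. They know their own indices and $K,M,T,\epsilon,D$, and they have independent private randomness. After each pull, an agent may send arbitrary finite strings to its neighbors. The *transcript* $z$ lists all messages.

Let $f_m(z\mid X)$ be the probability that agent $m$, holding table $X$ and fed its incoming messages from $z$, sends its outgoing messages in $z$. Then

$$\Pr(z\mid X^1,\dots,X^M)=\prod_m f_m(z\mid X^m).\tag{1}$$

**Definition 1 (Private protocol).** A protocol is $(\epsilon,\delta)$-*private* if the following holds for every agent $m$, whatever strategies the other agents use. For any two tables $X,X'$ of agent $m$ that differ in one row, and any set $E$ of transcripts,

$$\Pr(z\in E\mid X)\le e^\epsilon\Pr(z\in E\mid X')+\delta .$$

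When $\delta=0$ we say $\epsilon$-*private*. By (1), this is equivalent to $f_m(z\mid X)\le e^\epsilon f_m(z\mid X')$ for all $m,z$ and all such $X,X'$. Definition 1 is the end-to-end form of the requirement in [5], also called silo-level local privacy [17]. The definition in [5] holds the actions fixed, so it does not account for rewards that leak through later actions.

**Definition 2 (Open protocol).** A protocol is *open* if, for every $m$ and $z$, the function $f_m(z\mid\cdot)$ depends on at most one entry in each row.

In other words, the transcript identifies the arm behind every reward that influenced it. A protocol that sends its pull counts in each round is open. So is one whose actions are determined by earlier messages, and so is one that never communicates.

**Notation.** Throughout, $0<\epsilon\le1$ and $\Lambda=\log_2(KMT)$. The letters $c,C$ denote positive universal constants that may change between lines. Put

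$$\rho=\Big(\frac{KT}{M\epsilon^2}\Big)^{1/4},\qquad \Psi_{\rm sec}=\min\Big\{\sqrt{KT},\ \rho,\ \frac1\epsilon\sqrt{\frac KM}\Big\},$$

$$\Psi_{\rm open}=\min\Big\{\sqrt{KT},\ \frac1\epsilon\Big(\sqrt{\frac KM}+\frac KM\Big)\Big\}.$$

For either subscript, define the rate

$$\mathcal R=\min\big\{T,\ 1+\sqrt{KT/M}+\Psi\big\}.$$

## 3 Cooperative Bandits with Secret Actions

### 3.1 Private One-Bit Probes

Our basic step asks whether *any* arm in a set $G$ has mean above a threshold $\tau\in[0,1]$, at resolution $\Delta\in(0,1]$. To keep its regret low, the agent must quickly abandon bad arms in favor of a fallback arm $a$. These decisions depend on its raw rewards, and it never reveals them. For an integer $B\ge|G|$, set

$$\ell=\Big\lceil\frac{2B\ln(9K)}{\Delta^2}\Big\rceil,\qquad \beta=\min\Big\{\frac12,\frac{\epsilon B}{12\Delta}\Big\}.$$

**Algorithm 1: Probe$(G,B,\tau,\Delta,a)$**

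1. Place the arms of $G$ in distinct slots among $B$ slots. Give each $k\in G$ a secret account. Its opening balance $\xi_k$ is an independent exponential variable of mean $1/\Delta$.
2. In each of $\ell$ rounds, secretly draw a uniform slot. If it holds an arm with nonnegative balance, pull that arm and add the reward minus $\tau$ to its balance. Otherwise pull $a$ and discard the reward.
3. Let $Y=1$ if some final balance is nonnegative, and $Y=0$ otherwise.
4. Send one bit, equal to $1$ with probability $\frac12+\beta(Y-\frac12)$.

**Lemma 1 (Privacy of a Probe).** *Changing one row of the table changes $\Pr(Y=1)$ by at most $3\Delta/B$. Consequently the bit sent is $\epsilon$-differentially private.*

*Proof.* Let $J_s$ be the arm, if any, in the slot drawn in round $s$. Define

$$V_k(v)=\sum_{s\le v:\,J_s=k}(\tau-X_{s,k}),\qquad W_k=\max_{0\le v\le\ell}V_k(v).$$

These sums include entries that the agent never observes. Arm $k$ ends with nonnegative balance exactly when $\xi_k\ge W_k$. Given the table and the slots, we therefore have

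$$\Pr(Y=0)=\prod_{k\in G}\big(1-e^{-\Delta W_k}\big).$$

Suppose row $s$ changes, and fix the slots of all other rounds. Let $\pi_k$ be the value of $e^{-\Delta W_k}$ with round $s$ omitted. If $J_s=j$, restoring round $s$ affects only $W_j$, and moves it by at most $1$. So under either table, $e^{-\Delta W_j}\in[e^{-\Delta}\pi_j,e^{\Delta}\pi_j]$. This interval has length at most $3\Delta\pi_j$. Averaging over $J_s$, the change in $\Pr(Y=0)$ is at most

$$\frac{3\Delta}{B}\sum_{j\in G}\pi_j\prod_{k\ne j}(1-\pi_k)\le\frac{3\Delta}{B},$$

because the sum is the probability that exactly one of several independent events occurs.

Each value of the sent bit has probability at least $1/4$, and this probability changes by at most $3\beta\Delta/B\le\epsilon/4$. The likelihood ratio is at most $1+\epsilon$. ∎

Thus a question about more arms needs *less* noise.

**Lemma 2 (Accuracy and Cost).**

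*(a) If $\max_{k\in G}\mu_k\ge\tau+\Delta$, then $\Pr(Y=1)\ge8/9$.*

*(b) If $\max_{k\in G}\mu_k\le\tau-\Delta$, then $\Pr(Y=1)\le1/9$.*

*(c) If $\mu_*-\tau\le w$ and $\mu_*-\mu_a\le w$, the probe has expected regret at most $\ell(w+\Delta)$.*

*Proof.* (a) Suppose $\mu_k\ge\tau+\Delta$. By Hoeffding's lemma, $e^{8\Delta V_k(v)}$ is a supermartingale. Ville's inequality gives $\Pr(W_k>\xi_k)\le\mathbb Ee^{-8\Delta\xi_k}=1/9$.

(b) For $k\in G$, Hoeffding's lemma gives $\mathbb Ee^{\Delta(X_{s,k}-\tau)}\le e^{-7\Delta^2/8}\le1-\Delta^2/2$. Hence

$$\Pr(\xi_k\ge W_k)\le\mathbb Ee^{-\Delta V_k(\ell)}\le\Big(1-\frac{\Delta^2}{2B}\Big)^{\ell}\le\frac1{9K}.$$

Now take a union bound over $G$.

(c) Let $N_k$ count the pulls charged to account $k$. No balance falls below $-1$, so Wald's identity gives $(\tau-\mu_k)\mathbb EN_k\le\mathbb E\xi_k+1\le2/\Delta$. The regret is at most

$$\ell w+\sum_{k\in G}(\tau-\mu_k)\mathbb EN_k\le\ell w+2B/\Delta\le\ell(w+\Delta).\qquad∎$$

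### 3.2 Secret Group Search

**Protocol Description.** Given the current values of $B,\Delta,a$, the agents run Test$(H,\tau)$ on a set $H$ of arms as follows.

They split $H$ into at most $\lceil K/B\rceil$ groups of size at most $B$. Each group receives $N=\lceil10\Lambda/\beta^2\rceil$ probes. The probes are dealt evenly to the agents in a fixed order, and each uses fresh rounds and fresh randomness. The resulting bits are then flooded for $D$ rounds. Agents pull $a$ whenever they are not probing. The test returns $1$ if some group has a strict majority of ones, and $0$ otherwise.

The search maintains an arm $a$ and an interval $[u,u+w]$ that should contain both $\mu_a$ and $\mu_*$. Let $r=\rho+\sqrt{KT/M}$ and $\kappa=\lceil\log_2K\rceil$.

**Algorithm 2: Secret Group Search**

Start from $(a,u,w)=(1,0,1)$ and repeat until round $T$:

1. Set $\Delta=w/(6\kappa+6)$. If $\Delta<r/T$, pull $a$ in all remaining rounds. Otherwise set $B=\lceil\rho\Delta\rceil$ and $\tau_j=u+2w/3-(2j+1)\Delta$ for $0\le j\le\kappa$.
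2. Set $H=[K]$. If Test$(H,\tau_0)=0$, go to step 5.
3. For $j=1,2,\dots$ until $|H|=1$, let $H'$ be the first $\lceil|H|/2\rceil$ arms of $H$. Replace $H$ by $H'$ if Test$(H',\tau_j)=1$, and by $H\setminus H'$ otherwise.
4. Let $a$ be the arm in $H$, and increase $u$ by $w/3$.
5. Replace $w$ by $2w/3$.

**Lemma 3 (Privacy Guarantee).** *Algorithm 2 is $\epsilon$-private.*

*Proof.* Fix $m$ and $z$, reading missing or malformed bits as $0$. The transcript determines the times and parameters of all probes of agent $m$. Forwarded messages are functions of incoming ones. So $f_m(z\mid X)$ is an indicator that does not depend on $X$, multiplied by one factor for each completed probe. A row enters at most one factor, and Lemma 1 applies to it. ∎

**Theorem 1.** *There is an $\epsilon$-private protocol such that, on every instance, every agent satisfies*

$$R_m(T)\le C\Lambda^5\,\mathcal R_{\rm sec}+C\Lambda D.$$

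*When $\sqrt T\le\rho\le\sqrt{KT}$, Algorithm 2 is such a protocol.*

*Proof (Sketch).* In the stated range, a test at resolution $\Delta$ needs $\tilde O(r/\Delta)$ rounds of probing, at an average regret of $\tilde O(\Delta)$ per round. There are $O(\Lambda^2)$ tests. Outside this range, either isolation or noisy elimination suffices. The full proof is in Appendix A. ∎

**Remark 1 (Origin of the Exponent).** At gap $\Delta$, an agent has time to screen about $B=T\Delta^2$ arms, and its bit has bias about $\epsilon T\Delta$. Each of the $K/B$ groups then needs about $(\epsilon T\Delta)^{-2}$ agents. Setting the total equal to $M$ gives $T\Delta=\rho$.

**Remark 2 (Dependence on Message Lifetime).** Suppose messages expire after $\gamma$ hops, as in [5]. Let $\mathcal G_\gamma$ join agents at distance at most $\gamma$, and suppose a partition of $\mathcal G_\gamma$ into $\bar\chi$ cliques is given. Each clique can run the protocol separately, with $\gamma$ in place of $D$. Write $\mathcal R_{\rm sec}(M)$ to show the dependence on $M$. Since $M\mathcal R_{\rm sec}(M)$ is concave in $M$,

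$$R_{\mathcal G}(T)\le CM\big(\Lambda^5\mathcal R_{\rm sec}(M/\bar\chi)+\Lambda\gamma\big).$$

## 4 Limits of Private Cooperation

Fix $0<\Delta\le1/4$. For $S\subseteq[K]$, let $\nu_S$ be the Bernoulli instance with means $\frac12+\Delta$ on $S$ and $\frac12$ elsewhere. Let $P_S^m$ be the law of the transcript when agent $m$ draws its table from $\nu_S$ and all other agents draw theirs from $\nu_\emptyset$. The law $P_\emptyset=P^m_\emptyset$ does not depend on $m$.

We use the squared Hellinger distance $\mathsf H^2(P,Q)=\frac12\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$. It satisfies $\mathsf H^2\le\mathrm{KL}$ and $\mathrm{TV}\le\sqrt2\,\mathsf H$. Define

$$I_m=\sum_{k=1}^K\mathsf H^2(P_\emptyset,P^m_{\{k\}}),\qquad x=2\epsilon T\Delta .$$

### 4.1 The Information in a Private Transcript

We handle interaction with a known inequality.

**Fact (Jayram [10]; Braverman et al. [4, Lemma 2]).** *Consider an interactive protocol among $M$ players with independent inputs, where a bit $b_m$ selects one of two laws for the input of player $m$. Let $Q_b$ be the law of the transcript, and let $\mathbf e_m$ be the $m$th unit vector. Then*

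$$\mathsf H^2(Q_{\mathbf 0},Q_{\mathbf 1})\le C\sum_m\mathsf H^2(Q_{\mathbf 0},Q_{\mathbf e_m}).$$

**Lemma 4 (From Information to Regret).** *Every protocol has $I_m\le3T\Delta^2$. Moreover, there is a universal $c_0>0$ such that, if*

$$T\Delta^2+\sum_mI_m\le c_0K,\tag{2}$$

*then $R_{\mathcal G}(T)\ge MT\Delta/4$ on some instance $\nu_{\{k\}}$.*

*Proof.* Fix an agent $i$. For the analysis only, let it append its action sequence to the transcript after round $T$. For each $k$, apply the Fact to this extended transcript, with input laws $\nu_\emptyset$ and $\nu_{\{k\}}$.

For every $m$, the chain rule for KL divergence gives

$$\mathsf H^2(Q_{\mathbf 0},Q_{\mathbf e_m})\le3\Delta^2\,\mathbb E_\emptyset n_k^m(T).$$

The sum over $k$ is at most $3T\Delta^2$, and the first claim follows by data processing.

For $m\ne i$, the product form (1) shows that $Q_{\mathbf e_m}/Q_{\mathbf 0}$ depends only on the original transcript. So the corresponding distance equals $\mathsf H^2(P_\emptyset,P^m_{\{k\}})$. The average of $\mathsf H^2(Q_{\mathbf 0},Q_{\mathbf 1})$ over $k$ is therefore at most $C(3T\Delta^2+\sum_mI_m)/K$. For small $c_0$ this is at most $1/32$, so the average total variation distance is at most $1/4$. Hence

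$$\frac1K\sum_k\mathbb E_{\nu_{\{k\}}}n_k^i(T)\le\frac TK+\frac T4\le\frac{3T}4 .$$

The regret of agent $i$, averaged over $k$, is at least $T\Delta/4$. Sum over $i$. ∎

The next lemma is the coupling form of group privacy [11].

**Lemma 5 (Stability).** *If the protocol is $(\epsilon,\delta)$-private and $x\le1$, then for all $m,S,E$,*

$$P_S^m(E)\le e^xP_\emptyset(E)+T\delta\quad\text{and}\quad P_\emptyset(E)\le e^xP_S^m(E)+T\delta .$$

*Proof.* Only one entry of each row is observed. The laws are therefore unchanged if row $t$ is generated from a single uniform variable $U_t$, by $X_{t,k}=\mathbf 1\{U_t\le\mu_k\}$. The rows under $\nu_S$ and $\nu_\emptyset$ then differ with probability at most $\Delta$, however large $S$ is.

Switch the rows from one law to the other, one at a time. Let $\phi$ be the probability of $E$ as a function of the row being switched, with all other rows averaged out. Privacy gives $\max\phi-\min\phi\le2\epsilon\min\phi+\delta$. So one switch takes a probability $y$ to at most $(1+2\epsilon\Delta)y+\Delta\delta$. Iterate $T$ times and use $e^x\Delta\le1$. ∎

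For $\delta=0$, Lemmas 4 and 5 give $I_m=O(\min\{T\Delta^2,Kx^2\})$, which is too weak. The following inequality is our main tool. It replaces the factor $K$ by the number of arms that an agent has time to examine.

**Lemma 6 (Information Inequality).** *Let a randomized algorithm make $T$ adaptive pulls and return a discrete output, with law $P_S$ on $\nu_S$. Let $0\le x\le1$ and $\theta\ge0$. Suppose that for all $S\subseteq[K]$ and all events $E$,*

$$P_S(E)\le e^xP_\emptyset(E)+\theta\quad\text{and}\quad P_\emptyset(E)\le e^xP_S(E)+\theta .$$

*Then, for every integer $d\ge1$,*

$$\sum_{k=1}^K\mathsf H^2(P_\emptyset,P_{\{k\}})\le Cd^4\,(1+T\Delta^2)\,\big(x^2+K2^{-d}+K^2\theta\big).$$

*Proof (Sketch).* Choose a random set of arms of density about $1/(1+T\Delta^2)$, and improve each of them with probability $p$. The likelihood ratio of the output is a polynomial in $p$. Stability keeps it close to $1$ on $[0,1]$. The limited number of pulls bounds it on a complex circle, so it is close to a polynomial of low degree. Markov's inequality for polynomials then bounds its derivative at $0$, which is the sum of the single-arm effects. The full proof is in Appendix B. ∎

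### 4.2 Regret Lower Bounds

**Theorem 2.** *Let $\delta\le c/(K^3M^2T)$. For every $(\epsilon,\delta)$-private protocol on any graph, there is a Bernoulli instance on which*

$$\frac{R_{\mathcal G}(T)}M\ge\frac{c\,\mathcal R_{\rm sec}}{\log_2^2(KM)}.$$

*Proof (Sketch).* By Lemma 6, condition (2) holds when $T\Delta^2$, $MT\Delta^2x^2$ and $Mx^2$ are all below $K$ by suitable logarithmic factors. These three constraints give the three terms of $\Psi_{\rm sec}$. The full proof is in Appendix C. ∎

**Theorem 3.** *Every open $\epsilon$-private protocol has $R_{\mathcal G}(T)/M\ge c\,\mathcal R_{\rm open}$ on some Bernoulli instance. Conversely, some open $\epsilon$-private protocol satisfies $R_m(T)\le C\Lambda^2\mathcal R_{\rm open}+CD$ for every agent and every instance.*

*Proof (Sketch).* In an open protocol, improving arm $k$ matters only in the rows attributed to $k$. This gives $I_m\le\min\{x,x^2\}$. The upper bound is phased elimination with Laplace noise. The full proof is in Appendix D. ∎

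## 5 Comparing the Rates

In this section $\mathcal G$ is complete, so the delay term is negligible.

**The Four Regimes.** Apart from logarithms, the additive $1$ and the cap $T$, Theorems 1 and 2 give the following minimax regret per agent.

| Range of $\epsilon^2T$ | Regret | Method |
|---|---|---|
| below $1/(KM)$ | $\sqrt{KT}$ | act alone |
| from $1/(KM)$ to $\min\{K/M,\,M/K\}$ | $(KT/(M\epsilon^2))^{1/4}$ | secret group testing |
| from $K/M$ to $1$, if $M\ge K$ | $\sqrt{K/M}/\epsilon$ | noisy means |
| above $\min\{1,\,M/K\}$ | $\sqrt{KT/M}$ | the better of the last two |

When $K>M$, secret actions make privacy free once $\epsilon^2T\ge M/K$. For open protocols, the term $K/(M\epsilon)$ falls to the non-private rate only at $\epsilon^2T=K/M$. Adding arms moves these two thresholds in opposite directions.

**The Largest Possible Gap.** Take $M\le K^{2/3}$, $T\ge K$ and $\epsilon=\sqrt{K/T}/M$. Then $K/(M\epsilon)=\sqrt{KT}$ and $\rho=M^{1/4}\sqrt T\le\sqrt{KT/M}$. It follows that

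$$\mathcal R_{\rm open}\ge\sqrt{KT},\qquad \mathcal R_{\rm sec}\le3\sqrt{KT/M}.$$

Here no private protocol that sends its pull counts improves on isolated agents by more than a constant factor. With secret actions, the same privacy guarantee costs only logarithmic factors over sharing all data.

## 6 Related Work

**Private Multi-Agent Bandits.** Dubey and Pentland [5] state a per-agent privacy term of order up to $K/\epsilon$. Li and Song [12] use phased elimination and obtain $\tilde O(K/(\sqrt M\epsilon))$, after rescaling their privacy parameter to ours. Both protocols are open. Zhou and Chowdhury [17] study linear contextual bandits in dimension $d$ under silo-level privacy, a notion they adapt from [13]. Their group privacy term is $\tilde O((Md)^{3/4}\sqrt{T/\epsilon})$. We know of no earlier upper or lower bound of order $(KT/(M\epsilon^2))^{1/4}$.

**Visible and Hidden Arms.** For one learner whose actions are public, the price of privacy is well understood [2, 3, 16]. Theorem 3 extends the arguments of [2, 12, 16].

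The closest work on hidden arms is by Luu [14], who shows that they help a single trusted learner under joint differential privacy. Luu averages the influence of a row over a secretly drawn arm, a form of amplification by random allocation [8], and plays a candidate arm while waiting. Our probe uses both ideas. In that model the arms of all other rounds are visible, so abandoning an arm must itself be a private decision. In ours an agent abandons arms secretly, but nobody is trusted to pool data. The guarantees are incomparable. The resulting rates differ, and the lower bounds in [14] use fingerprinting and packing.

**Techniques.** The random opening balance resembles the noisy threshold of the sparse vector technique [7]. Dividing arms among agents who then vote appears in distributed exploration [9]. Bounding sensitivity through Markov's polynomial inequality is due to Nisan and Szegedy [15]. Contraction inequalities for local privacy [6] do not directly yield Lemma 6, because the $e^x$ bound here compares reward distributions and need not hold between individual tables.

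## 7 Conclusion

Reporting which arms were pulled is a substantive restriction on private cooperation. Removing it produces a $T^{1/4}$ regime in the minimax regret, and can restore the entire benefit of working together.

Several questions remain. Our bounds differ by logarithmic factors, and the additive diameter term need not be optimal. The protocol needs to know its parameters and assumes honest reports for its regret guarantee. Finally, Definition 1 gives no protection against someone who watches an agent's own actions. It would be useful to know how the rates change when only some of those actions can be observed.

## Appendix

### A. Proof of Theorem 1

Regret never exceeds $T$, so we may ignore the cap in $\mathcal R_{\rm sec}$. Note that $\sqrt{K/M}/\epsilon=\rho^2/\sqrt T$.

If $\rho>\sqrt{KT}$, then $\Psi_{\rm sec}=\sqrt{KT}$. Each agent stays silent and runs MOSS, whose regret is at most $C\sqrt{KT}$ [1].

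If $\rho<\sqrt T$, then $\Psi_{\rm sec}=\sqrt{K/M}/\epsilon<\sqrt T$, and so $K/(M\epsilon)<\sqrt{KT/M}$. The protocol of Theorem 3, analyzed independently in Appendix D, gives the bound.

Assume now that $\sqrt T\le\rho\le\sqrt{KT}$. Then $\Psi_{\rm sec}=\rho$, and we run Algorithm 2. It is private by Lemma 3.

**Length of a test.** We have $\ell\le C\Lambda B/\Delta^2$ and $N\le C\Lambda(1+\Delta^2/(\epsilon B)^2)$. There are at most $(K+B)/B$ groups. Probing therefore lasts at most

$$\ell\Big(1+\frac{N(K+B)}{BM}\Big)\le C\Lambda^2\Big(\frac B{\Delta^2}+\frac K{M\Delta^2}+\frac K{M\epsilon^2B^2}+\frac1{M\epsilon^2B}\Big)$$

rounds. Since $\Delta\ge r/T$, we have $\rho\Delta\ge\rho^2/T\ge1$, and thus $\rho\Delta\le B\le2\rho\Delta$. The four terms satisfy

$$\frac B{\Delta^2}\le\frac{2\rho}\Delta,\qquad \frac K{M\Delta^2}\le\frac{KT}{Mr\Delta}\le\frac r\Delta,$$

$$\frac K{M\epsilon^2B^2}\le\frac{\rho^2}{T\Delta^2}\le\frac\rho\Delta,\qquad \frac1{M\epsilon^2B}\le\frac{\rho^3}{KT\Delta}\le\frac\rho\Delta .$$

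So probing takes at most $C\Lambda^2r/\Delta$ rounds.

**Correctness of a test.** Call Test$(H,\tau)$ *wrong* if it returns $1$ although $\max_{k\in H}\mu_k\le\tau-\Delta$, or returns $0$ although $\max_{k\in H}\mu_k\ge\tau+\Delta$.

Given the past, the bits of a test are independent. For a group covered by Lemma 2(a) or (b), each bit has bias at least $7\beta/18$ in the right direction. By Hoeffding's inequality, its majority errs with probability at most $e^{-0.3N\beta^2}\le(KMT)^{-3}$. There are at most $K$ groups per test and at most $T$ tests. So some test is wrong with probability at most $1/T$, and the rounds after the first wrong test contribute at most $1$ to $R_m(T)$.

**The invariant.** We always have $0\le u\le u+w\le1$. We claim that, until a test is wrong, each iteration starts with

$$u\le\mu_a\le\mu_*\le u+w.$$

This holds initially. If the test in step 2 returns $0$, then $\mu_*<\tau_0+\Delta=u+2w/3$, as required.

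Suppose it returns $1$. We show by induction that, after the test at $\tau_j$, the current set satisfies $\max_{k\in H}\mu_k>\tau_j-\Delta$. This is immediate when that test returns $1$. When it returns $0$, all means in $H'$ are below $\tau_j+\Delta=\tau_{j-1}-\Delta$. The best arm of the previous set then lies in $H\setminus H'$, and the induction continues.

There are at most $\kappa$ halvings, so the new arm has mean above $\tau_\kappa-\Delta=u+w/3$. The upper endpoint of the interval is unchanged. This proves the claim.

**Regret.** Consider a test that starts before any wrong test, and condition on the past. Its threshold lies in $[u,u+w]\subseteq[0,1]$, so Lemma 2(c) applies. An agent's expected regret during the test is at most

$$2w\cdot\frac{C\Lambda^2r}\Delta+wD\le C\Lambda^3r+wD.$$

A test cut short by the horizon costs no more than its completion would.

There are at most $C\Lambda$ iterations, each with at most $\kappa+1$ tests, and their values of $w$ sum to at most $3$. The final commitment to $a$ costs at most $Tw\le(6\kappa+6)r$. Adding these terms gives $R_m(T)\le C\Lambda^5r+C\Lambda D$. ∎

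### B. Proof of Lemma 6

All expectations are under $\nu_\emptyset$. Let $Z$ be the output, and let $A_t$ and $y_t\in\{0,1\}$ be the arm and reward in round $t$. Put

$$L_k=\prod_{t:\,A_t=k}\big(1+2\Delta(2y_t-1)\big).$$

The likelihood ratio of the whole run under $\nu_S$ is $\prod_{k\in S}L_k$. Hence

$$g_S:=\frac{P_S(Z)}{P_\emptyset(Z)}=\mathbb E\Big[\prod_{k\in S}L_k\Bigm|Z\Big].$$

Let $\Gamma\subseteq[K]$ contain each arm with probability $q=1/(64(1+T\Delta^2))$, independently of everything else. Define the random polynomial

$$F(p)=\mathbb E\Big[\prod_{k\in\Gamma}\big(1+p(L_k-1)\big)\Bigm|Z,\Gamma\Big]=1+\sum_{j\ge1}c_jp^j.$$

Its coefficients are real. Expanding the product gives

$$F(p)=\sum_{S\subseteq\Gamma}p^{|S|}(1-p)^{|\Gamma|-|S|}g_S,\qquad c_1=\sum_{k\in\Gamma}(g_{\{k\}}-1).\tag{3}$$

**Step 1: a bound on a complex circle.** Fix $p\in\mathbb C$ with $|p|=2$. For $l\ge0$, let

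$$\omega(l)=\frac{(l-1)^2}{l+1}=l-3+\frac4{l+1}.$$

Put $y=l-1$. The quantity $|1+py|-1-y\operatorname{Re}p$ is at most $2y^2$, by the inequality $\sqrt{1+s}\le1+s/2$. It is also at most $4|y|$, by the triangle inequality. Using the first bound for $y\le2$ and the second for $y\ge2$, we obtain

$$|1+p(l-1)|\le1+(l-1)\operatorname{Re}p+8\omega(l).$$

So the function $\psi(l)=1+q(l-1)\operatorname{Re}p+8q\,\omega(l)$ satisfies $\psi(1)=1$ and

$$\psi(l)\ge1-q+q\,|1+p(l-1)|\ge\tfrac12 .$$

Averaging over $\Gamma$ gives $\mathbb E|F(p)|\le\mathbb E\prod_{k=1}^K\psi(L_k)$.

We follow this product through time. A pull changes one running likelihood ratio from $l$ to $l'=l(1\pm2\Delta)$, with a fair sign. Then $\mathbb El'=l$ and

$$\mathbb E\,\omega(l')-\omega(l)=\frac{16\Delta^2l^2}{(1+l)\big((1+l)^2-4\Delta^2l^2\big)}\le\frac{16\Delta^2}{1-4\Delta^2}\cdot\frac{l^2}{(1+l)^3}\le4\Delta^2 .$$

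The last step uses $\Delta\le1/4$ and $l^2/(1+l)^3\le4/27$. Consequently

$$\mathbb E\,\psi(l')\le\psi(l)+32q\Delta^2\le(1+64q\Delta^2)\,\psi(l).$$

The other factors are positive and do not change. However the arms are chosen, it follows that

$$\mathbb E|F(p)|\le e^{64qT\Delta^2}\le e.$$

Cauchy's coefficient formula on $|p|=2$ now gives $\mathbb E|c_j|\le e\,2^{-j}$.

**Step 2: a bound on $[0,1]$.** Let $1+u_S$ be $g_S$ clipped to $[e^{-x},e^x]$, and let $v_S=|g_S-1-u_S|$. Then $|u_S|\le2x$. Applying the hypothesis to the events $\{g_S>e^x\}$ and $\{g_S<e^{-x}\}$ gives $\mathbb Ev_S\le2\theta$. Define

$$\zeta_1=\sum_{j>d}|c_j|,\qquad \zeta_2=\sum_{\emptyset\ne S\subseteq\Gamma}\binom{|\Gamma|}{|S|}^{-1}v_S,\qquad \zeta_3=\sum_{k=1}^Kv_{\{k\}}.$$

Their sum $\zeta$ satisfies $\mathbb E\zeta\le e\,2^{-d}+4K\theta$.

For $p\in[0,1]$, the weights in (3) are nonnegative and sum to $1$, and the weight of $S$ is at most $\binom{|\Gamma|}{|S|}^{-1}$. So $|F(p)-1|\le2x+\zeta_2$, and therefore

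$$\max_{0\le p\le1}\Big|\sum_{j=1}^dc_jp^j\Big|\le2x+\zeta_1+\zeta_2 .$$

**Step 3: the derivative at zero.** Markov's inequality states that a real polynomial $Q$ of degree at most $d$ satisfies $|Q'(0)|\le2d^2\max_{[0,1]}|Q|$. Hence $|c_1|\le2d^2(2x+\zeta_1+\zeta_2)$.

Let $U=\sum_{k\in\Gamma}u_{\{k\}}$. By (3), $|U-c_1|\le\zeta_3$, so $|U|\le4d^2x+2d^2\zeta$. We also have $|U|\le2K$. Together these give

$$U^2\le4d^2x|U|+4Kd^2\zeta\le\tfrac12U^2+8d^4x^2+4Kd^2\zeta .$$

Therefore

$$\mathbb EU^2\le Cd^4\big(x^2+K2^{-d}+K^2\theta\big).$$

On the other hand, each $u_{\{k\}}$ is a function of $Z$, and $\Gamma$ is independent of $Z$. So

$$\mathbb E[U^2\mid Z]\ge\operatorname{Var}(U\mid Z)=q(1-q)\sum_ku_{\{k\}}^2 .$$

Finally, $(\sqrt{1+u_S}-1)^2\le u_S^2$ and $(\sqrt{g_S}-\sqrt{1+u_S})^2\le v_S$. Thus

$$\mathsf H^2(P_\emptyset,P_{\{k\}})=\tfrac12\,\mathbb E\big(\sqrt{g_{\{k\}}}-1\big)^2\le\mathbb Eu_{\{k\}}^2+2\theta .$$

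Sum over $k$ and combine the last three displays. ∎

### C. Proof of Theorem 2

It suffices to prove a lower bound for each of the three summands in $\mathcal R_{\rm sec}$, capped at $T$.

**The non-private terms.** Let a uniformly random arm always pay $1$, and let the others pay $0$. Each agent has expected regret at least $1/2$ in its first round.

Next take $T\Delta=\min\{T/4,\,c\sqrt{KT/M}\}$. By the first part of Lemma 4, the left side of (2) is at most $4MT\Delta^2\le4c^2K$. So (2) holds for small $c$. Neither of these two bounds uses privacy.

**The privacy term.** If $\Psi_{\rm sec}>1/\epsilon$, then

$$\Psi_{\rm sec}^2\le\rho^2=\frac1\epsilon\sqrt{KT/M}<\Psi_{\rm sec}\sqrt{KT/M},$$

and the preceding bound suffices. So assume $\Psi_{\rm sec}\le1/\epsilon$. For constants $d_0\in\mathbb N$ and $0<c_1\le1/2$, set

$$d=d_0+\lceil2\log_2(KM)\rceil,\qquad T\Delta=\min\{T/4,\ c_1\Psi_{\rm sec}/d^2\}.$$

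Then $x\le1$. The three entries of $\Psi_{\rm sec}$ give, in order,

$$T\Delta^2\le c_1^2K,\qquad Md^4T\Delta^2x^2\le4c_1^4K,\qquad Md^4x^2\le4c_1^2K.$$

Fix $m$. Regard the other agents and their $\nu_\emptyset$ tables as internal randomness of an algorithm that makes the pulls of agent $m$ and outputs the transcript. By Lemma 5, this algorithm satisfies the hypothesis of Lemma 6 with $\theta=T\delta$.

Suppose $\delta\le c_2/(K^3M^2T)$. Using $1+T\Delta^2\le2K$ and $KM\le2^{d/2}$, we obtain

$$\frac1K\Big(T\Delta^2+\sum_mI_m\Big)\le C\Big(c_1^2+d^42^{-d/2}+\frac{c_2d^4}{KM}\Big).$$

Choose $d_0$ large. For this $d_0$, the ratio $d^4/(KM)$ is bounded by a universal constant. We can therefore choose $c_1$ and $c_2$ so that the right side is at most $c_0$. Lemma 4 gives $R_{\mathcal G}(T)/M\ge T\Delta/4$. Since $d\le C\log_2(KM)$, the theorem follows. ∎

### D. Proof of Theorem 3

**Lower bound.** The non-private terms were treated in Appendix C. Fix $m$ and a transcript $z$ with $P_\emptyset(z)>0$. Let $s_k(z)$ be the number of entries in column $k$ on which $f_m(z\mid\cdot)$ depends. Openness gives $\sum_ks_k(z)\le T$.

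Switch these $s_k(z)$ entries from mean $\frac12$ to mean $\frac12+\Delta$, one at a time. As in Lemma 5, each switch changes the expectation of $f_m(z\mid X)$ by a factor of at most $1+2\epsilon\Delta$ in either direction. By (1),

$$y_k(z):=\Big|\ln\frac{P^m_{\{k\}}(z)}{P_\emptyset(z)}\Big|\le2\epsilon\Delta\,s_k(z),\qquad\text{so}\qquad\sum_ky_k(z)\le x .$$

Bounding $\mathsf H^2$ by KL gives $I_m\le x$. If $x\le1$, we also have

$$I_m\le\tfrac12\,\mathbb E_\emptyset\sum_k(e^{y_k/2}-1)^2\le x^2.$$

Hence $I_m\le\min\{x,x^2\}$ for every $x$.

Take $T\Delta=\min\{T/4,\,c\Psi_{\rm open}\}$, so that $T\Delta^2\le c^2K$. If $K\ge M$, then $x\le4cK/M$. If $K<M$, then $x^2\le16c^2K/M$. In both cases (2) holds for small $c$, and Lemma 4 applies.

**Upper bound.** Silent MOSS is open and has regret at most $C\sqrt{KT}$. It remains to attain the second entry of $\Psi_{\rm open}$. Put

$$s=\max\{1,\lfloor M/K\rfloor\},\qquad b=\lceil K/M\rceil,\qquad \Delta_0=\max\{1/T,\sqrt{K/(MT)}\}.$$

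All arms start active. Run one phase for each $\Delta=\frac12,\frac14,\dots$ with $\Delta\ge\Delta_0$. In a phase, assign each active arm to $s$ agents, giving no agent more than $b$ arms. An agent pulls each assigned arm

$$n=\Big\lceil C\Lambda\Big(\frac1{s\Delta^2}+\frac1{\epsilon\Delta\sqrt s}\Big)\Big\rceil$$

times. It adds Laplace noise of scale $1/\epsilon$ to the reward sum, rounds to the nearest multiple of $\Delta/2$, and floods the result.

The estimate of an arm is the total of its reports divided by $sn$. Arms whose estimate is more than $2\Delta$ below the largest are deactivated. While waiting, and after the last phase, agents pull the first active arm.

The messages determine all actions, so the protocol is open. Each row enters at most one Laplace mechanism, so it is $\epsilon$-private.

Rounding changes an estimate by at most $\Delta/4$. By Hoeffding's inequality, the sampling error exceeds $\Delta/4$ with probability at most $2e^{-sn\Delta^2/8}$. The sum of $s$ Laplace variables has moment generating function $(1-1/(4s))^{-s}\le4/3$ at $\epsilon/(2\sqrt s)$. Its contribution therefore exceeds $\Delta/4$ with probability at most $3e^{-\epsilon\sqrt s\,n\Delta/8}$. For large $C$, all estimates in all phases are within $\Delta$ of their means with probability at least $1-1/T$.

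On this event the best arm remains active, and every arm pulled in phase $\Delta$ has gap at most $8\Delta$. We have

$$\frac bs\le\frac{2K}M,\qquad \frac b{\sqrt s}\le2\Big(\frac KM+\sqrt{\frac KM}\Big),\qquad b\le1+\frac KM.$$

So a phase costs each agent at most

$$8\Delta(bn+D)\le C\Lambda\Big(\frac K{M\Delta}+\frac1\epsilon\Big(\frac KM+\sqrt{\frac KM}\Big)\Big)+8\Delta(1+D).$$

There are at most $\Lambda$ phases. The terms $K/(M\Delta)$ sum to at most $2\sqrt{KT/M}$, and the values of $\Delta$ sum to at most $1$. The rounds after the last phase cost at most $8T\Delta_0\le8(1+\sqrt{KT/M})$, and the failure event costs at most $1$. Adding these terms proves the bound. ∎
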